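# Turán Densities of 3-Graphs with Nested Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3-graphs $F_{3,2}$, $F_{4,2}$ and $F_{4^-,2}$ all arise from one operation: a 3-graph $F$ is placed in the neighborhood of a new pair of vertices. We ask what happens to the Turán density when this operation is repeated $k$ times, and we show that for every $F$ the density is
$$1-\frac{4}{3k}+\frac{4\ln k}{27k^2}+O(k^{-2}).$$
Up to an absolutely bounded shift of $k$, the dependence on $F$ is given by its unique-maximum chromatic number.

If we start from a single vertex, the resulting 3-graphs $T_k$ satisfy the exact recursion $\pi(T_{k+1})=4/(3-\pi(T_k))^2$ for all sufficiently large $k$. The case $k=1$ of this identity is the theorem of Füredi, Pikhurko and Simonovits that $\pi(F_{3,2})=4/9$.

## 1 Introduction

In 2002, Mubayi and Rödl [12] studied a family of 3-graphs that includes $F_{3,2}=\{123,145,245,345\}$. Their conjecture $\pi(F_{3,2})=4/9$ was proved by Füredi, Pikhurko and Simonovits [7]. This 3-graph consists of an edge lying in the neighborhood of a pair. Replacing the edge by an arbitrary 3-graph $F$ gives the *co-spanned* $F$ of Falgas-Ravry [4], who considered its codegree density.

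Recently, Lidický and Volec [11] treated the co-spanned $K_4$ and $K_4^-$, and obtained
$$0.618782\le\pi(F_{4,2})\le0.619154,\qquad \tfrac{86}{175}\le\pi(F_{4^-,2})\le0.493024 .$$
The two lower bounds in [11] come from constructions of different shapes. The 3-graph $H_n$ for $F_{4^-,2}$ is complete 5-partite, with extra edges inside the parts. The 3-graph $X_n$ for $F_{4,2}$ has three linearly ordered parts. It contains the triples that have exactly one vertex in the first part they meet, and extra edges inside the first part.

In this paper, we ask which shape is the right one when the operation is repeated, and whether the densities follow a law. For graphs, the corresponding operation adds a dominating vertex. By the theorems of Turán and of Erdős and Stone, it changes the density from $x$ to $1/(2-x)$. We have not found the question for 3-graphs in the literature.

It turns out that the shape of $X_n$ is the right one, and that the role of $1/(2-x)$ is played by $4/(3-x)^2$. Maps that preserve the set of Turán densities of *families* are known [8], and so are finite families with a prescribed blow-up construction as the extremal one [13]. Here the forbidden object is a single explicit 3-graph.

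Our starting point is an old idea, namely to split the vertex set along a largest neighborhood. It goes back to Erdős's proof of Turán's theorem [3], and it was used for 4-graphs with independent neighborhoods by Füredi, Mubayi and Pikhurko [6]. For 3-graphs it gives no control over the edges outside the neighborhood, and most of our work goes into those edges.

We state the results in Section 2. Section 3 sets up the notation, and Section 4 proves the upper bounds, starting with a simple version of the argument. The lower bounds are in Section 5.

## 2 Results on 3-graphs

Given a 3-graph $F$, let $F^{\langle1\rangle}$ be obtained by adding two new vertices $u,v$ and all the triples $uvx$ with $x\in V(F)$. Let $F^{\langle k\rangle}$ be the result of doing this $k$ times, and let $T_k=T_0^{\langle k\rangle}$, where $T_0$ is a single vertex. Thus
$$T_1=\{123\},\qquad T_2=F_{3,2},\qquad T_3=F_{3,2}\cup\{167,267,367,467,567\}.$$
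Define
$$\varphi(x)=\frac4{(3-x)^2},\qquad p_1=0,\qquad p_{k+1}=\varphi(p_k).$$

**Theorem 2.1.** *For every $k\ge1$ we have $\pi(T_{k+1})\ge\varphi(\pi(T_k))$. There is $k_0$ such that for all $k\ge k_0$,*
$$\pi(T_{k+1})=\frac{4}{(3-\pi(T_k))^2}.$$
*Moreover, there is a constant $C$ such that $p_k\le\pi(T_k)\le p_{k+C}$ for all $k\ge1$.*

The *unique-maximum chromatic number* $\chi_{um}(F)$ is the least $\ell$ such that $V(F)$ can be colored by $1,\dots,\ell$ with the largest color on each edge appearing exactly once on it; see [2]. For example, $\chi_{um}(K_4^-)=2$ and $\chi_{um}(K_t)=t-1$. This parameter takes the place of the chromatic number in the following theorem of Erdős–Stone type.

**Theorem 2.2.** *Let $F$ be a 3-graph with $\chi_{um}(F)=\ell$. As $k\to\infty$,*
$$p_{k+\ell-1}\le\pi\big(F^{\langle k\rangle}\big)\le\pi(T_{k+\ell-1})+o(k^{-2}).$$
*In particular, there is an absolute constant $C'$ such that for every $F$ and all $k$ large in terms of $F$,*
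$$\left|\frac1{1-\pi(F^{\langle k\rangle})}-\frac34(k+\ell)-\frac1{12}\ln k\right|\le C'.$$

The last estimate gives the expansion in the abstract. Consecutive values of $\pi(T_k)$ differ by $\Theta(k^{-2})$, so the error term in the upper bound is smaller than one step. If $F$ contains $T_{\ell-1}$, then $F^{\langle k\rangle}$ contains $T_{k+\ell-1}$, and hence
$$\pi(F^{\langle k\rangle})=\pi(T_{k+\ell-1})+o(k^{-2}).$$
This applies to $K_4^-$ and to the 3-graphs $J_4$ and $J_5$ from [11]. The error term cannot be dropped; see Section 5.3.

For comparison, the version of $H_n$ for $(K_4^-)^{\langle k\rangle}$ has $2k+3$ parts and density only $1-\frac{3}{2k}+O(k^{-2})$.

We do not determine any individual value $\pi(T_k)$ with $k\ge3$, and we make no attempt to estimate $k_0$. Bounds for small $k$ are in Table 1.

| $F$ | vertices | $\pi(F)\ge$ | $\pi(F)\le$ |
|---|---|---|---|
| $T_2$ | 5 | $4/9$ [12] | $4/9$ [7] |
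| $T_3$ | 7 | $324/529\approx0.6125$ | $0.6197$ |
| $T_4$ | 9 | $0.7017$ | $0.7092$ |
| $T_5$ | 11 | $0.7572$ | $0.7640$ |

*Table 1. The lower bounds are the numbers $p_k$. The new upper bounds come from Section 4.1.*

## 3 Introduction to weighted 3-graphs

Let $G$ be a finite 3-graph with vertex set $V$. The *neighborhood* of a pair is $N(u,v)=\{x:uvx\in G\}$; in particular, $N(u,u)=\emptyset$.

A *weighting* is a probability distribution $\mu$ on $V$, and the weight of an ordered tuple is the product of the weights of its entries. An ordered triple is *missing* if its entries do not form an edge. This includes all triples with a repeated entry. We write $H(X,Y,Z)$ for the total weight of the missing triples in $X\times Y\times Z$, and $h=H(V,V,V)$. If a vertex $x$ stands in place of the set $X$, the factor $\mu(x)$ is omitted.

Write $F\to G$ if there is a homomorphism from $F$ to $G$. We use two standard consequences of supersaturation [1, 9]. If $F'\to F$, then $\pi(F')\le\pi(F)$, and
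$$1-\pi(F)=\inf\{h(G,\mu):F\not\to G\}.\tag{1}$$
Put $\tau_k=1-\pi(T_k)$.

A *$j$-ladder* is a sequence of ordered pairs $(u_1,v_1),\dots,(u_j,v_j)$ such that $u_{i'},v_{i'}\in N(u_i,v_i)$ whenever $i<i'$. The last pair may have $u_j=v_j$. Hence $T_k\to G$ if and only if $G$ has a $(k+1)$-ladder. Note that an edge $xyz$ gives the 2-ladder $(x,y),(z,z)$.

### 3.1 Measuring density in steps

For $0<\varepsilon<1$, let
$$\varepsilon^+=\frac2{\sqrt{1-\varepsilon}}-2=\varepsilon+\tfrac34\varepsilon^2+\tfrac58\varepsilon^3+O(\varepsilon^4),$$
so that $\varphi(1-\varepsilon^+)=1-\varepsilon$. Suppose that $\alpha+\beta=1$, and put $\eta=\sqrt{1-\varepsilon}-\beta$. Expanding both sides shows that
$$\alpha^3+3\alpha^2\beta+\beta^3\varepsilon^+=\varepsilon+\eta^2\Big(1+\frac{2\beta}{\sqrt{1-\varepsilon}}\Big).\tag{2}$$

The function
$$\kappa(\varepsilon)=\frac4{3\varepsilon}+\frac19\ln\varepsilon$$
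is decreasing on $(0,1]$. Since $1/\varepsilon^+=1/\varepsilon-3/4-\varepsilon/16+O(\varepsilon^2)$, we have
$$\kappa(\varepsilon^+)=\kappa(\varepsilon)-1+O(\varepsilon^2),\qquad \kappa'(\varepsilon)=-\frac{4+O(\varepsilon)}{3\varepsilon^2}.\tag{3}$$

We have $\varphi(x)>x$ on $[0,1)$, so $p_k\to1$. Also $(1-p_{k+1})^+=1-p_k$. Therefore (3) gives first $1-p_k=O(1/k)$, and then
$$\kappa(1-p_k)=k+O(1).\tag{4}$$

## 4 Bounding the densities

### 4.1 A first estimate

We illustrate the argument in its simplest form. Suppose that $F^{\langle1\rangle}\not\to G$, and fix a weighting. Let $B$ be a neighborhood of maximum weight $\beta$, and let $A=V\setminus B$ and $\alpha=1-\beta$. Then $F\not\to G[B]$.

For every pair, the vertices outside its neighborhood have weight at least $\alpha$. Hence $H(A,V,B)\ge\alpha^2\beta$. Now $h=H(A,A,A)+3H(A,V,B)+H(B,B,B)$, so (1) yields
$$1-h\le3\alpha\beta^2+\beta^3\pi(F)+\alpha^3\pi(F^{\langle1\rangle}).$$
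As $\beta\ge1-h$, it follows that
$$\pi(F^{\langle1\rangle})\le\sup_{0\le\alpha<1}\frac{3\alpha(1-\alpha)^2+(1-\alpha)^3\pi(F)}{1-\alpha^3}.$$
Starting from $\pi(T_2)=4/9$, this gives the upper bounds in Table 1.

If $A$ spanned no edge, (2) would give the bound $\varphi(\pi(F))$. To handle the edges in $A$, we observe that such an edge can serve as the last *two* pairs of a ladder, while removing $A$ costs only *one* step. To use the edge, we must avoid all pairs that do not have it in their neighborhood. We therefore pass to a more general problem, in which pairs can be forbidden at a price.

### 4.2 Passing to a neighborhood

A *system* $(G,M)$ consists of a 3-graph $G$ and a symmetric set $M\subseteq V\times V$, which may contain pairs $(x,x)$. The pairs in $M$ are *marked* and the others are *free*. A ladder is *free* if all its pairs are free. We write $M(X,Y)$ and $M(x,Y)$ for weights of marked pairs, with the same convention as for $H$. For $X\subseteq V$, the induced system is denoted by $(G[X],M)$.

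For $\lambda>0$, define
$$\operatorname{cost}_\lambda(G,M)=\min_\mu\big(h+3\lambda M(V,V)\big).$$
Fix $\gamma=0.52$. A system is *$\varepsilon$-light* if $\operatorname{cost}_{\varepsilon^\gamma}(G,M)\le\varepsilon$. For $Q\subseteq V$, let
$$M_Q=M\cup\{(y,z):Q\not\subseteq N(y,z)\}.$$

Given $\varepsilon$ and $\lambda$, put
$$\lambda^+=(1+0.4\varepsilon)\lambda,\qquad\hat\varepsilon=\varepsilon^++\varepsilon^{2.01}.$$
Both $(\varepsilon^+/\varepsilon)^\gamma$ and $(\hat\varepsilon/\varepsilon)^\gamma$ equal $1+0.39\varepsilon+o(\varepsilon)$. So for small $\varepsilon$ and $\lambda\ge\varepsilon^\gamma$,
$$\lambda^+\ge\hat\varepsilon^{\,\gamma},\qquad \frac{\lambda^+}{(\varepsilon^+)^\gamma}\ge\Big(1+\frac\varepsilon{200}\Big)\frac\lambda{\varepsilon^\gamma},\qquad\kappa(\hat\varepsilon)=\kappa(\varepsilon)-1-O(\varepsilon^{0.01}).\tag{5}$$

We call $Q$ *detachable* if there is a nonempty $X\subseteq V$ such that no marked pair joins $X$ to $Q$ and $(G[X],M_Q)$ is $\hat\varepsilon$-light.

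**Lemma 4.1.** *For every $r$ there is $\varepsilon_0>0$ with the following property. Let $\varepsilon<\varepsilon_0$, $\lambda\ge\varepsilon^\gamma$ and $\operatorname{cost}_\lambda(G,M)\le\varepsilon$. Then there are a free pair $(u,v)$ and a nonempty set $B\subseteq N(u,v)$ such that $\varepsilon'=\operatorname{cost}_{\lambda^+}(G[B],M)$ satisfies the following.*

*(a) If $\varepsilon'>\varepsilon^+$, then there is a free 2-ladder whose vertex set is detachable.*

*(b) If $\varepsilon'\ge\varepsilon^+-\varepsilon^3$, then there are vertices $x_1,\dots,x_r$, not necessarily distinct, such that $(x_i,x_j)$ is free for all $i\ne j$ and $\{x_1,\dots,x_r\}$ is detachable.*

*Proof.* All implicit constants depend only on $r$. Let $\mu$ attain $\bar\varepsilon=\operatorname{cost}_\lambda(G,M)\le\varepsilon$, and delete the vertices of weight zero.

The average of $1-\mu(N(u,v))$ over all pairs is $h\le\varepsilon$, and $M(V,V)\le\varepsilon/(3\lambda)<1/2$. Choose a free pair whose neighborhood $B$ has maximum weight $\beta$. Then $A=V\setminus B$ has weight $\alpha\le2\varepsilon\le\lambda$.

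For $x\in A$, define
$$w(x)=H(x,V,B)-\alpha\beta+2\lambda M(x,B)+\lambda M(x,A).$$
By the choice of $B$, we have $H(x,V,B)\ge\alpha(\beta-M(x,B))$. Since $\alpha\le\lambda$,
$$w(x)\ge\lambda M(x,V)\ge0.\tag{6}$$
Put
$$W=\sum_{x\in A}\mu(x)w(x),\qquad t=\alpha^3-H(A,A,A),\qquad P=3\lambda M(B,B).$$
Thus $t$ is the weight of the ordered edges inside $A$, and $P\le\varepsilon$. Splitting triples and pairs according to $A$ and $B$ gives
$$\bar\varepsilon=\alpha^3-t+3\alpha^2\beta+3W+H(B,B,B)+P.\tag{7}$$

*The cost of $B$.* Let $\tilde\varepsilon\ge\varepsilon'$ be the value, with parameter $\lambda^+$, of the weighting $\mu/\beta$ on $B$. Then
$$\beta^3\tilde\varepsilon=H(B,B,B)+\beta(1+0.4\varepsilon)P\le H(B,B,B)+P-(\alpha-0.4\varepsilon)P.$$
Let $\eta$ be as in (2). By (2) and (7),
$$\beta^3(\tilde\varepsilon-\varepsilon^+)\le t-3W-(\varepsilon-\bar\varepsilon)-2.9\eta^2-(\alpha-0.4\varepsilon)P.$$
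We have $\alpha=\eta+1-\sqrt{1-\varepsilon}\ge\eta+\varepsilon/2$. Also $-\eta P\le2.8\eta^2+P^2/11.2\le2.8\eta^2+0.09\varepsilon P$. Therefore
$$\beta^3(\tilde\varepsilon-\varepsilon^+)\le t-3W-(\varepsilon-\bar\varepsilon)-\frac{\eta^2+\varepsilon P}{100}.\tag{8}$$

In both (a) and (b) we may assume that $\varepsilon'\ge\varepsilon^+-\varepsilon^3$. Since $t\le8\varepsilon^3$, inequality (8) gives
$$W\le3\varepsilon^3,\quad\bar\varepsilon=\varepsilon-O(\varepsilon^3),\quad P=O(\varepsilon^2),\quad\alpha=\tfrac\varepsilon2+O(\varepsilon^{3/2}),\quad\tilde\varepsilon\le\varepsilon^++O(\varepsilon^3).\tag{9}$$

*Good vertices.* As $\mu$ is optimal, the partial derivatives of $h+3\lambda M(V,V)$ are all equal. Hence every vertex $x$ satisfies
$$H(x,V,V)+2\lambda M(x,V)=\bar\varepsilon-\lambda M(V,V)=\varepsilon-O(\varepsilon^2).$$
Here we used $\lambda M(V,V)\le P/3+2W$, which follows from (6).

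For $x\in A$, write $H(x,V,V)=H(x,A,A)+2H(x,V,B)-H(x,B,B)$. We have $H(x,A,A)\le\alpha^2$ and $H(x,V,B)+\lambda M(x,V)\le\alpha\beta+w(x)$. Thus
$$H(x,B,B)\le2\alpha-\varepsilon+2w(x)+O(\varepsilon^2).$$
Call $x\in A$ *good* if $w(x)\le15\varepsilon^2$. By (6) and (9), every good vertex satisfies
$$H(x,B,B)=O(\varepsilon^{3/2}),\qquad M(x,V)=O(\varepsilon^{1.48}).$$

We claim that every set $Q$ of at most $\max\{r,4\}$ good vertices is detachable. Let $X$ consist of the vertices of $B$ that form no marked pair with a vertex of $Q$. Then $\mu(X)\ge\beta-O(\varepsilon^{1.48})$. The pairs of $M_Q\setminus M$ inside $B$ have weight $O(\varepsilon^{3/2})$. Using the weighting proportional to $\mu$ and $\hat\varepsilon^{\,\gamma}\le\lambda^+$, we obtain
$$\operatorname{cost}_{\hat\varepsilon^\gamma}(G[X],M_Q)\le\big(1+O(\varepsilon^{1.48})\big)\big(\tilde\varepsilon+O(\varepsilon^{\gamma+3/2})\big)\le\varepsilon^++O(\varepsilon^{2.02})\le\hat\varepsilon .$$

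*Proof of (b).* The vertices of $A$ that are not good have weight at most $W/(15\varepsilon^2)\le\varepsilon/5$. So the good ones have weight at least $\varepsilon/4$. On the other hand, $M(A,A)\le W/\lambda=O(\varepsilon^{2.48})$. Hence $r$ independent random good vertices are pairwise free with probability $1-O(\varepsilon^{0.48})>0$.

*Proof of (a).* If $\varepsilon'>\varepsilon^+$, then $t>3W$ by (8). Suppose that no free 2-ladder consists of good vertices. We bound $t$ by considering three kinds of ordered edges in $A$.

1. The edges with a vertex that is not good have weight at most $3\alpha^2W/(15\varepsilon^2)\le W$.
2. The edges that contain a marked pair of distinct vertices have weight at most $3\alpha M(A,A)$.
3. In any other edge, let $z$ be a vertex minimizing $M(z,A)$, and let $x,y$ be the other two. For every good $z'\in N(x,y)$ the pair $(z,z')$ is marked, as otherwise $(x,y),(z,z')$ would be a free 2-ladder. So the good vertices in $N(x,y)$ have weight at most $M(z,A)\le M(x,A)$. We sum over $x$ and $y$ and over the three positions of $z$, and find that these edges have weight at most $3\alpha M(A,A)$.

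Altogether $t\le W+6\alpha W/\lambda\le2W$, a contradiction. $\square$

### 4.3 Application to $T_k$

We use Lemma 4.1(a) through the following observation. Suppose that $(G,M)$ has no free $j$-ladder. Then $(G[B],M)$ has no free $(j-1)$-ladder, because $(u,v)$ could be put in front of it. If $Q$ is the vertex set of a free 2-ladder, then $(G[X],M_Q)$ has no free $(j-2)$-ladder, because the 2-ladder could be appended to it.

Let $s_j$ be the supremum of $\kappa(\varepsilon)$ over all $\varepsilon\in(0,1]$ for which some $\varepsilon$-light system has no free $j$-ladder. We set $\sup\emptyset=-\infty$; thus $s_0=s_1=-\infty$. Taking $M=\emptyset$ and using (1) gives
$$s_{k+1}\ge\kappa(\tau_k).\tag{10}$$

**Lemma 4.2.** *There is a real number $\sigma$ such that $s_j=j+\sigma+o(1)$ and $\kappa(\tau_k)=k+1+\sigma+o(1)$.*

*Proof.* Consider an $\varepsilon$-light system with no free $j$-ladder, where $\varepsilon<\varepsilon_0$. We may assume that $\varepsilon_0$ is small. By Lemma 4.1(a), (3) and (5), there is a constant $c>0$ with
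$$\kappa(\varepsilon)\le\max\{s_{j-1}+1+c\varepsilon^2,\ s_{j-2}+2\}.$$
If $\kappa(\varepsilon)>\kappa(\varepsilon_0)+j$, then $\varepsilon<\varepsilon_0$ and $\varepsilon\le2/j$. So induction gives $s_j\le\kappa(\varepsilon_0)+j+\sum_{i\le j}4c/i^2$.

In the other direction, $\pi(T_k)\ge p_k$ by Section 5.1, so $s_j\ge j-O(1)$ by (4) and (10). Hence $\sigma=\limsup(s_j-j)$ is finite. By (10), it remains to prove that for each $0<\delta<1/4$ and all large $J$,
$$\kappa(\tau_{J-1})\ge J+\sigma-2\delta.\tag{11}$$

Fix $J$ large in terms of $\delta$; in particular, $s_j\le j+\sigma+\delta$ for all $j\ge J-2$. For arbitrarily large $n$ there is an $\varepsilon_n$-light system with no free $n$-ladder and with $\kappa(\varepsilon_n)\ge n+\sigma-\delta$. Put $\lambda_n=\varepsilon_n^\gamma$, and for $n\ge j>J$ define
$$\varepsilon_{j-1}=\varepsilon_j^+,\qquad\lambda_{j-1}=(1+0.4\varepsilon_j)\lambda_j.$$
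Downward induction using (3) shows that $\varepsilon_j=O(1/j)$ and $\kappa(\varepsilon_j)\ge j+\sigma-2\delta$. Indeed, the errors add up to $O(1/J)<\delta$. Also $\lambda_j\ge\varepsilon_j^\gamma$ by (5).

We claim that for every $J\le j\le n$, some system with no free $j$-ladder has $\operatorname{cost}_{\lambda_j}\le\varepsilon_j$. This holds for $j=n$. Given such a system for $j>J$, apply Lemma 4.1. If $\varepsilon'>\varepsilon_j^+$, then
$$s_{j-2}\ge\kappa(\hat\varepsilon_j)\ge j-1+\sigma-3\delta>j-2+\sigma+\delta,$$
which is impossible. So $(G[B],M)$ is the required system for $j-1$.

These systems are $\varepsilon_j$-light. Hence $\kappa(\varepsilon_j)\le j+\sigma+\delta$, which gives $\varepsilon_j\ge1/j$. By (5),
$$\lambda_J\ge J^{-\gamma}\prod_{j=J+1}^n\Big(1+\frac1{200j}\Big),$$
and this tends to infinity with $n$. Define $\varepsilon^*$ by $\kappa(\varepsilon^*)=J+\sigma-2\delta$. We have found weighted systems with no free $J$-ladder, with $h\le\varepsilon^*$, and with $M(V,V)$ arbitrarily small.

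Sample $m$ vertices of such a system independently according to $\mu$. Form the 3-graph on $\{1,\dots,m\}$ whose edges are the triples of indices that are mapped to edges. Its expected density is $1-h$.

Let $T'$ be $T_{J-1}$ with its initial vertex duplicated. With probability at least $1-m^2M(V,V)$, no two distinct indices give a marked pair. In that case the sampled 3-graph is $T'$-free, since a copy of $T'$ would give a free $J$-ladder. Therefore
$$1-\varepsilon^*\le\operatorname{ex}(m,T')\Big/\binom m3+m^2M(V,V).$$
Let $M(V,V)\to0$ and then $m\to\infty$. We get $1-\varepsilon^*\le\pi(T')\le\pi(T_{J-1})$, which is (11). $\square$

*Proof of Theorem 2.1.* The lower bounds are proved in Section 5.1. Lemma 4.2 and (4) give $\pi(T_k)\le p_{k+C}$.

Let $k$ be large, and let $\varepsilon>\tau_{k+1}$ be arbitrarily close to $\tau_{k+1}$. By (1), there is a 3-graph $G$ with no $(k+2)$-ladder such that $(G,\emptyset)$ is $\varepsilon$-light. Apply Lemma 4.1 to it. If $\varepsilon'>\varepsilon^+$, then
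$$s_k\ge\kappa(\hat\varepsilon)=\kappa(\varepsilon)-1-o(1)=k+1+\sigma-o(1),$$
contrary to Lemma 4.2.

So $G[B]$ has no $(k+1)$-ladder and has a weighting with $h\le\varepsilon^+$. By (1), $\tau_k\le\varepsilon^+$. Letting $\varepsilon$ tend to $\tau_{k+1}$, we get $\tau_k\le\tau_{k+1}^+$. This is equivalent to $\pi(T_{k+1})\le\varphi(\pi(T_k))$. $\square$

### 4.4 Application to an arbitrary 3-graph

*Proof of Theorem 2.2.* The lower bound is proved in Section 5.2. For the upper bound, let $r=|V(F)|$. An *$(i,j)$-configuration* in a system consists of a free $j$-ladder and vertices $x_{a,b}$, for $1\le a\le i$ and $1\le b\le r$, such that:

- any two of the $x_{a,b}$ with different indices form a free pair;
- $x_{a,b}\,x_{a',b'}\,x_{a'',b''}$ is an edge whenever $a>\max\{a',a''\}$ and $(a',b')\ne(a'',b'')$;
- every $x_{a,b}$ lies in the neighborhood of every pair of the ladder.

If $G$ contains an $(\ell,k)$-configuration, then $F^{\langle k\rangle}\to G$. Indeed, take a unique-maximum coloring of $F$, and give its vertices of color $a$ distinct indices $(a,b)$.

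Let $s_{i,j}$ be the supremum of $\kappa(\varepsilon)$ over the $\varepsilon$-light systems with no $(i,j)$-configuration. Thus $s_{0,j}=s_j$. We prove by induction on $i$ that all $s_{i,j}<\infty$ and
$$\limsup_{j\to\infty}(s_{i,j}-j)\le\sigma+i.\tag{12}$$
The case $i=0$ is Lemma 4.2, so let $i\ge1$. In an $\varepsilon$-light system, $ir$ random vertices form an $(i,0)$-configuration with probability $1-O(\varepsilon^{0.48})$. Hence $s_{i,0}<\infty$.

Let $j\ge1$, and apply Lemma 4.1 to an $\varepsilon$-light system with no $(i,j)$-configuration, where $\varepsilon<\varepsilon_0$. There are two cases.

If $\varepsilon'<\varepsilon^+-\varepsilon^3$, then $(G[B],M)$ is $(\varepsilon^+-\varepsilon^3)$-light and has no $(i,j-1)$-configuration. By (3),
$$\kappa(\varepsilon)\le s_{i,j-1}+1-\varepsilon.\tag{13}$$

Otherwise, part (b) gives a detachable set $Q=\{x_1,\dots,x_r\}$ and a corresponding set $X$. The system $(G[X],M_Q)$ has no $(i-1,j)$-configuration. Indeed, every pair that is free in $M_Q$ has $Q$ in its neighborhood, and all pairs between $Q$ and $X$ are free in $M$. So setting $x_{i,b}=x_b$ would complete an $(i,j)$-configuration. By (5),
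$$\kappa(\varepsilon)\le s_{i-1,j}+1+O(\varepsilon^{0.01}).\tag{14}$$

Inequalities (13) and (14) show that all $s_{i,j}<\infty$. Put $y_j=s_{i,j}-j$ and fix $\delta>0$. If $j$ is large and $\kappa(\varepsilon)>j+\sigma+i+\delta$, then (14) contradicts the induction hypothesis, so (13) holds.

It follows that $y_j\le\max\{\sigma+i+\delta,\,y_{j-1}\}$ for large $j$, so the $y_j$ are bounded above. Then $\varepsilon\ge1/j$ in (13) for large $j$, and we obtain the stronger bound
$$y_j\le\max\{\sigma+i+\delta,\ y_{j-1}-1/j\}.$$
The harmonic series diverges, so eventually $y_j\le\sigma+i+\delta$. This proves (12).

By (1), (12) and Lemma 4.2,
$$\kappa\big(1-\pi(F^{\langle k\rangle})\big)\le s_{\ell,k}\le k+\ell+\sigma+o(1)=\kappa(\tau_{k+\ell-1})+o(1).$$
Since $|\kappa'|=\Omega(k^2)$ on $(0,\tau_{k+\ell-1}]$, this gives the upper bound.

Together with the lower bound and (4), it also shows that for large $k$ the number $\kappa(1-\pi(F^{\langle k\rangle}))$ differs from $k+\ell$ by at most an absolute constant. The last estimate of the theorem now follows from the definition of $\kappa$. $\square$

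## 5 Constructions

All three constructions below follow the pattern of the 3-graph $X_n$ from [11].

### 5.1 A construction for $\pi(T_{k+1})\ge\varphi(\pi(T_k))$

Let $G$ be a large 3-graph with no $(k+1)$-ladder and with density $\pi(T_k)-o(1)$. Add a vertex $a$ that forms an edge with every two vertices of $G$.

Different pairs of a ladder are disjoint, so $a$ occurs in at most one of them. Deleting a pair from a ladder leaves a ladder. Hence the new 3-graph has no $(k+2)$-ladder.

Give $a$ weight $\alpha$, and spread the weight $\beta=1-\alpha$ evenly on $G$. Then $1-h=3\alpha\beta^2+\beta^3\pi(T_k)-o(1)$. By (2), the maximum of the main term is $\varphi(\pi(T_k))$. Since $\varphi$ is increasing, it also follows that $\pi(T_k)\ge p_k$.

### 5.2 A construction for $\pi(F^{\langle k\rangle})\ge p_{k+\ell-1}$

Let $S_m$ have parts $V_1,\dots,V_m$. Its edges are the triples with exactly one vertex in the part of largest index that they meet. By the calculation above and induction, suitable part sizes give density $p_m-o(1)$.

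If $V_a$ is the part of largest index met by a pair, then the neighborhood of this pair is disjoint from $V_a$. So under a homomorphism $F^{\langle k\rangle}\to S_m$, the $k$ added pairs determine $k$ different parts, and the image of $F$ avoids all of them. This gives a unique-maximum coloring of $F$ with $m-k$ colors. Therefore $F^{\langle k\rangle}\not\to S_{k+\ell-1}$.

### 5.3 A construction for $\pi((K_4^-)^{\langle k\rangle})\ge\pi(T_{k+1})+\Omega(k^{-3})$

Let $F$ have at least one edge. Take disjoint sets $A$ and $B$, a 3-graph on $A$ with no homomorphic image of $F$, and a 3-graph on $B$ with no $(k+1)$-ladder. Add all triples with one vertex in $A$ and two in $B$. Suppose that $F^{\langle k\rangle}$ maps to the result, and consider the images of its $k$ added pairs.

- If some pair lies in $A$, then $F$ is mapped into $A$.
- Otherwise, if some pair meets both $A$ and $B$, then $F$ and all the other pairs are mapped into $B$. These $k-1$ pairs and an edge of $F$ give a $(k+1)$-ladder in $B$.
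- If all the pairs lie in $B$, then either $F$ is mapped into $A$, or a vertex of $F$ in $B$ completes a $(k+1)$-ladder.

Each case is impossible, so
$$\pi(F^{\langle k\rangle})\ge\max_{\alpha+\beta=1}\big(3\alpha\beta^2+\beta^3\pi(T_k)+\alpha^3\pi(F)\big).$$
Take $\alpha=1-\sqrt{\varphi(\pi(T_k))}=\Theta(1/k)$. By Theorem 2.1, the right-hand side exceeds $\pi(T_{k+1})$ by $\Omega(k^{-3})$ whenever $\pi(F)>0$. This applies to $K_4^-$, since $\pi(K_4^-)\ge2/7$ [5].

## 6 Conclusion

Theorem 2.1 reduces the densities of all large $T_k$ to one real number, which our argument does not identify. We expect that the construction of Section 5.2 is optimal.

**Conjecture 6.1.** *$\pi(T_k)=p_k$ for every $k\ge1$.*

Since $\varphi$ is strictly increasing, Theorem 2.1 shows that the conjecture is equivalent to its single case $k=k_0$. It would give $\pi(F^{\langle k\rangle})=p_{k+\chi_{um}(F)-1}+o(k^{-2})$ for every $F$. The first open case is $\pi(T_3)=324/529$. As $T_3$ has seven vertices, it is a natural test for the flag algebra [14] computations of [11].

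The codegree squared densities of the 3-graphs $F^{\langle k\rangle}$ remain open as well. In the first case, $F_{3,2}$, the conjectured extremal construction has the same shape as for $\pi$, with different part sizes [10].

## 7 Use of AI

This paper, including its proofs, was produced by an AI system. No proof relies on a computer calculation. The decimal upper bounds in Table 1 are rounded values of the one-variable expression in Section 4.1 and are not used elsewhere.
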